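# LONG-HORIZON QUANTILE HEDGING WITH UNKNOWN RETURN RATES AND CONVEX FRICTIONS

Claude

*Autonomous unpublished manuscript*

We study the maximal probability of a perfect hedge in a market with constant coefficients and two imperfections. The return rates are unknown, with a smooth and rapidly decreasing prior density, and the rate of return on wealth is reduced by an arbitrary nonnegative convex function of the portfolio proportions. This covers different borrowing and lending rates, price pressure, constraints and nontraded assets. For a class of European claims that includes calls, puts and baskets, and under a nondegeneracy condition on the confidence level, we find the least capital needed as the horizon grows, up to a bounded factor. An explicit strategy that does not use the prior is optimal to this accuracy. We also determine the cost of not knowing the return rates; with one risky asset it is only a bounded factor.

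*AMS subject classifications.* Primary 91G10, 91G20; secondary 93E20, 60F05.

*Key words and phrases.* Quantile hedging, partial information, large investor, long horizon.

## 1. Introduction

An agent who cannot afford to superreplicate a claim $C$ may instead maximize the probability that terminal wealth covers it. For complete markets this problem was solved by Kulldorff (1993), Browne (1999) and Föllmer and Leukert (1999). Karatzas (1997) and Spivak and Cvitanić (1999) solved it for unknown return rates in a frictionless market. The latter paper also treats, separately, wealth dynamics with a concave drift. It reduces that case to a dual control problem, which it solves in one example where the friction merely shifts the return rate. Later work describes the value through nonlinear PDEs or backward equations [Bouchard, Elie and Touzi (2009), Bouchard, Elie and Réveillac (2015)] or computes it numerically [Bénézet, Chassagneux and Reisinger (2021)].

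In this paper we allow both imperfections at once, and ask how much capital is needed and how it should be invested. We answer for long horizons $T$, constant coefficients, a smooth and rapidly decreasing prior density, and frictions that depend on portfolio proportions.

To describe the answer, let $B\in\mathbb R^d$ be the unknown risk premium. Let $G(b)$ be the maximal growth rate of wealth when $B=b$, and let $F(b)$ be its excess over the growth rate of the claim. Write $n=\nabla F/|\nabla F|$. Suppose that the friction is piecewise linear-quadratic and that the claim is a call, put or basket option. Then, for almost every $f$ at which $F(B)$ has positive density, the least capital that gives success probability $p=P[F(B)\ge f]$ is within a bounded factor of

$$
T^{\kappa}e^{-fT},\qquad \kappa=E\Big[\tfrac12\Delta G(B)-n'\nabla^2G(B)\,n\ \Big|\ F(B)=f\Big].\tag{1.1}
$$

Theorem 4.1 gives the corresponding formula for every convex friction, with no smoothness assumed, at every level $f$ that is regular in the sense of Definition 4.1. The strategy is simple. The agent acts as though $B$ lay on the surface $\{F=f\}$, and corrects this forecast in the normal direction so as to close the funding gap at time $T$. Curvature of $G$ along the surface measures the cost of learning, and curvature across it measures the gain from this steering. We do not identify the bounded factor.

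Without frictions, $\kappa=d/2-1$, and (1.1) can be obtained from the Neyman–Pearson lemma. The same number occurs in universal source coding [Kosut and Sankar (2017)]. It is related to the logarithmic term of Strassen (1962) and to the learning cost $(d/2)\log T$ of Clarke and Barron (1990), Cover (1991) and Jamshidian (1992). With frictions that lemma no longer solves the problem, and $\kappa$ can vary continuously with $p$. Pham (2003), Hata, Nagai and Sheu (2010) and Puhalskii (2016) find exponential rates for probabilities tending to zero or one in linear factor models; here the probability is fixed. Rules that adjust a bet to the remaining gap and time appear in Voráček and Orabona (2025), Taga, Oymak and Shekhar (2026) and Forré (2026). To our knowledge, neither (1.1) nor its counterpart for known return rates, Theorem 3.1, was known for general frictions.

In Section 2 we introduce the market and its conjugate, and show that agents in the two markets can rarely both succeed. This turns every lower bound into an upper bound. In Section 3 we analyze the steering strategy and settle the case of known return rates. Section 4 contains the main theorem and examples.

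## 2. A market model and its conjugate

There is a bank account with constant rate $r$, in whose units all prices are expressed, and there are $d$ risky assets

$$
S_i(t)=s_i\exp\big(\sigma_i'Y(t)-\tfrac12|\sigma_i|^2t\big),\qquad Y(t)=Bt+W(t).
$$

The matrix $\sigma$ with rows $\sigma_i'$ is known and invertible. The process $W$ is a standard Brownian motion in $\mathbb R^d$, and $B$ is independent of $W$ with law $\mu$. We write $P$ for the underlying probability and $P_b$ for the law given $B=b$. The agent observes only the augmented filtration $\{\mathscr F(t)\}$ of $Y$. Put $\bar Y(t)=Y(t)/t$ and $\bar Y=\bar Y(T)$. On $\mathscr F(T)$,

$$
\frac{dP_b}{dP_0}=\exp\big(\tfrac T2|\bar Y|^2-\tfrac T2|\bar Y-b|^2\big).\tag{2.1}
$$

If $\pi$ is the vector of proportions of wealth held in the risky assets and $u=\sigma'\pi$, wealth evolves as

$$
dX(t)=X(t)\big[u'(t)\,dY(t)-K(u(t))\,dt\big].\tag{2.2}
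$$

**Assumption 2.1.** The friction $K:\mathbb R^d\to[0,\infty]$ is convex and lower semicontinuous, and $K(0)=0$.

**Definition 2.1.** A *wealth process* with capital $x>0$ is a continuous, adapted, nonnegative process with $X(0)=x$ that is absorbed at zero. Before absorption it satisfies (2.2) for a progressively measurable $u$ such that $|u|^2+K(u)$ is locally integrable.

**Remark 2.1.** A borrowing rate $r_1>r$ corresponds to $K=(r_1-r)(\sum_i\pi_i-1)^+$. The price pressure of Spivak and Cvitanić (1999), Example 4.1, corresponds to $K=\epsilon\sum_i|\pi_i|$. Convex constraints and nontraded assets correspond to $K=\infty$ outside a closed convex set or a subspace.

**Remark 2.2.** Capital may be divided among several accounts. Indeed, let $X^1,X^2$ be positive wealth processes. By convexity of $K$, the portfolio $(X^1u^1+X^2u^2)/(X^1+X^2)$, started from their combined capital, yields at least $X^1+X^2$.

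The maximal growth rate is

$$
G(b)=\max_u\big[u'b-K(u)-\tfrac12|u|^2\big].
$$

The *conjugate market* has friction $\tilde K(\nu)=\sup_u[u'\nu-K(u)]$, which also satisfies Assumption 2.1. We mark all its objects by a tilde. By the decomposition of Moreau (1965),

$$
G(b)+\tilde G(b)=\tfrac12|b|^2 .\tag{2.3}
$$

Both functions are convex and nonnegative, and their gradients are 1-Lipschitz. The maximum defining $G(b)$ is attained at $\nabla G(b)$. Thus an agent who holds $u=\nabla G(m)$, for a *forecast* $m(t)$, has

$$
d\log X=\nabla G(m)'(dY-m\,dt)+G(m)\,dt.\tag{2.4}
$$

The next lemma is a symmetric form of the weak duality of Cvitanić and Karatzas (1992) and Spivak and Cvitanić (1999), combined with Markov's inequality as in Bell and Cover (1980).

**Lemma 2.1.** *Let $X,\tilde X$ be wealth processes in the two markets, with capitals $x,\tilde x$. Let $P'$ have density $Z$ with respect to $P_0$ on $\mathscr F(T)$. Then, for every $a>0$,*

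$$
P'\big[X(T)\tilde X(T)\ge aZ\big]\le x\tilde x/a .
$$

**Proof.** Before absorption,

$$
d(X\tilde X)=X\tilde X\big[(u+\tilde u)'dY-(K(u)+\tilde K(\tilde u)-u'\tilde u)\,dt\big],
$$

and the drift is nonpositive. Localization and Fatou's lemma give $E_0[X(T)\tilde X(T)]\le x\tilde x$. On the event in question, $Z\le X(T)\tilde X(T)/a$. □

An *elementary claim* is the terminal value of a process

$$
C(t)=\exp\big(t\,c(\bar Y(t))\big),
$$

where $c$ has a Lipschitz gradient. We put $F=G-c$. Its conjugate claim is defined by $\tilde c(b)=\frac12|b|^2-c(b)$, so that

$$
\tilde F=-F,\qquad C(T)\tilde C(T)=\exp\big(\tfrac T2|\bar Y|^2\big).\tag{2.5}
$$

By homogeneity, hedging from capital $e^{-fT+z}$ is the same as hedging from $e^z$ with $c$ replaced by $c+f$. We refer to this as *normalizing the level to zero*.

Throughout, $T$ is large. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $T$, $t$ or $b$, and are uniform for $z$ in the stated range. *Negligible* means $O(T^{-k})$ for every $k$. We use Itô's formula for functions with Lipschitz gradient [Krylov (1980), Section 2.10].

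The *plug-in strategy* $X^0$ holds no risky asset until time 1 and then uses the forecast $\bar Y(t)$. Itô's formula for $tG(\bar Y(t))$, together with (2.4), gives

$$
\log\frac{X^0(T)}{X^0(0)}=TG(\bar Y)-G(Y(1))-\int_1^T\frac{\Delta G(\bar Y(t))}{2t}\,dt
\ \ge\ TG(\bar Y)-\tfrac12|Y(1)|^2-\tfrac d2\log T.\tag{2.6}
$$

This decides the problem outside a thin shell. Define

$$
\mathscr S=\{y:|F(y)|\le T^{-3/4}\},\qquad \Omega_0=\{|Y(1)|^2\le \tfrac12T^{1/4}\}.
$$

**Lemma 2.2.** *Let the capital be $e^z$, with $z=O(\log T)$.*

(i) *On $\Omega_0\cap\{F(\bar Y)>T^{-3/4}\}$ we have $X^0(T)\ge C(T)$.*

(ii) *The probability $P_b[\Omega_0,\ F(\bar Y)<-T^{-3/4},\ X(T)\ge C(T)]$ is negligible, uniformly in $b$ and in the wealth process $X$.*

**Proof.** Part (i) follows from (2.6). For (ii), let $\tilde X^0$ be the conjugate plug-in strategy with capital 1. On the stated event, (2.3) and (2.6) give

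$$
\log\big(X(T)\tilde X^0(T)\big)\ge\tfrac T2|\bar Y|^2+\tfrac12T^{1/4}.
$$

Now use (2.1) and Lemma 2.1. □

## 3. A steering strategy and the case of known return rates

Where $\nabla F(b)\neq0$, let $n(b)=\nabla F(b)/|\nabla F(b)|$. Write $y=y^\perp+y^\parallel$, where $y^\perp$ is the component of $y$ along $n(b)$ and $y^\parallel$ is tangent to the level set of $F$. With $\xi$ a standard normal vector, define

$$
N_T(b)=\int_1^T E\Big[G\Big(b+\frac{\xi^\perp}{\sqrt t}\Big)-G(b)\Big]dt,\qquad
L_T(b)=\int_1^T E\Big[G\Big(b+\frac{\xi^\parallel}{\sqrt t}\Big)-G(b)\Big]dt.
$$

These will be the gain from steering and the cost of learning. Both are nonnegative by convexity, and (2.3) gives

$$
N_T+\tilde N_T=\tfrac12\log T,\qquad L_T+\tilde L_T=\tfrac{d-1}2\log T.\tag{3.1}
$$

Let $\Sigma=\{F=0\}$, and let $\beta(y)$ be a measurably chosen point of $\Sigma$ nearest to $y$. For $1\le t\le T$ put

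$$
\tau(t)=T+1-t,\qquad h(t)=\tau(t)^{-2/5},\qquad M(t)=\log\big(X(t)/C(t)\big).
$$

Given an estimate $\hat b(t)\in\Sigma$, the *steering strategy* holds no risky asset until time 1 and then uses the forecast

$$
m(t)=\hat b(t)-\Big[\frac{M(t)}{\tau(t)\,|\nabla F(\hat b(t))|}\Big]_{h(t)}\,n(\hat b(t)),\tag{3.2}
$$

where $[\,\cdot\,]_h$ denotes truncation to $[-h,h]$. In the two cases below, the coefficients of (2.4) are pathwise bounded and Lipschitz in $\log X$. The strategy therefore defines a unique positive wealth process.

**Proposition 3.1.** *Let $\delta>0$, and let $b\in\Sigma$ satisfy $|\nabla F(b)|\ge\delta$ and $|b|\le T^{1/10}$. Consider either of the following cases:*

(a) *$\hat b(t)\equiv b$, and $\Lambda_T:=N_T$;*

(b) *$|\nabla F|\ge\delta$ on $\Sigma$, $\hat b(t)=\beta(\bar Y(t))$, and $\Lambda_T:=N_T-L_T$.*

*Then the steering strategy with capital $e^z$, where $z=O(\sqrt T)$, satisfies*

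$$
P_b[X(T)\ge C(T)]=\Phi\Big(\frac{z+\Lambda_T(b)}{|\nabla F(b)|\sqrt T}\Big)+O\Big(\frac{1+|b|^2}{\sqrt T}\Big).
$$

Here and below, $\Phi$ and $\varphi$ are the standard normal distribution function and density.

**Proof.** Write $\lambda=|\nabla F(b)|$, $n=n(b)$ and $W(t)=Y(t)-bt$. We condition $P_b$ on $\{|W(1)|\le T^{1/10}\}$ without changing notation. This alters probabilities negligibly and ensures that $|c(Y(1))|\lesssim T^{1/5}$. Put $R(t)=|W(t)|/t+t^{-1/2}$. In both cases, $|\hat b(t)-b|\le2|W(t)|/t$.

*Step 1. The funding ratio.* Define

$$
\psi(y)=G(b+y)-G(b)-\nabla G(b)'y,\qquad D(y)=y'\nabla\psi(y)-\psi(y).
$$

Both take values in $[0,\frac12|y|^2]$, and their increments between $y_1$ and $y_2$ are $O((|y_1|+|y_2|)|y_1-y_2|)$. Let

$$
\Xi(t)=t\,c(\bar Y(t))-t\,c(b)-\nabla c(b)'W(t).
$$

By Taylor's and Itô's formulas,

$$
d\Xi=\gamma'dW+\alpha\,dt,\qquad |\Xi|\lesssim tR^2,\quad|\gamma|\lesssim R,\quad|\alpha|\lesssim R^2.
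$$

Since $F(b)=0$, equation (2.4) gives

$$
dM=(\lambda n+v)'dW+j\,dt,\qquad v=\nabla\psi(m-b)-\gamma,\quad j=-D(m-b)-\alpha.\tag{3.3}
$$

In particular, $|v|\lesssim R+h$ and $|j|\lesssim(R+h)^2$.

*Step 2. A change of measure.* Put $U=M/\lambda$ and

$$
\vartheta=\inf\{t\ge1:|U(t)|\ge\tau(t)^{3/5}\}\wedge T,\qquad
\varepsilon(t)=-\frac{U(t\wedge\vartheta)}{\tau(t\wedge\vartheta)}.
$$

We have $|U(1)|\lesssim\sqrt T$. Hence $\vartheta>1$, $|\varepsilon(1)|\lesssim T^{-1/2}$ and $|\varepsilon|\le h$. Let $Q$ agree with $P_b$ on $\mathscr F(1)$ and be such that

$$
W^Q(t)=W(t)-\int_1^t\varepsilon n\,ds
$$

has Brownian increments after time 1. Under $Q$, the process $U$ is nearly a Brownian bridge to zero.

Let $\Psi=-\varepsilon U-\frac12\tau\varepsilon^2$, which equals $U^2/(2\tau)$ up to time $\vartheta$. Then

$$
d\Psi=-\varepsilon\,dU+\tfrac12\varepsilon^2dt+1_{\{t<\vartheta\}}\frac{|n+v/\lambda|^2}{2\tau}\,dt.
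$$

Comparing this with Girsanov's formula, we obtain

$$
\frac{dP_b}{dQ}\Big|_{\mathscr F(t)}=\sqrt{\frac{\tau(t\wedge\vartheta)}T}\ e^{\Psi(t)-\Psi(1)+\Gamma(t)},\tag{3.4}
$$

where

$$
\Gamma(t)=\frac1\lambda\int_1^t\varepsilon\,(v'dW+j\,ds)-\int_1^{t\wedge\vartheta}\frac{|n+v/\lambda|^2-1}{2\tau}\,ds.
$$

*Step 3. Estimates under $Q$.* Let $\|\cdot\|_k$ be the norm of $L^k(Q)$. Let $\zeta(t)=-\int_1^t\tau^{-1}n'dW^Q$, which is centered normal with variance $1/\tau(t)-1/T$. We claim that, for every fixed $k$,

$$
E_Q\,e^{k\sup_t|\Gamma(t)|}\lesssim1,\qquad\|\Gamma(t)\|_k\lesssim\tau^{-1/10},\qquad\|\tau(\vartheta)\|_k\lesssim1,\tag{3.5}
$$

$$
\|\varepsilon(t)-\zeta(t)\|_k\lesssim\tau^{-4/5}+T^{-1/2},\qquad\|\varepsilon(t)\|_k\lesssim\tau^{-1/2},\qquad\|R(t)\|_k\lesssim t^{-1/2}.\tag{3.6}
$$

Put $R^Q=|W^Q|/t+t^{-1/2}$ and $q=R^Q+h$. Since $h$ is increasing, $R\le q$. Thus $|v|\lesssim q$ and $|j|\lesssim q^2$. Because $1/\tau\le h^2$ and $h\le q\wedge1$, the total variation of the $Q$-drift of $\Gamma$ on $[1,t]$, and its quadratic variation, are both at most a constant times

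$$
\int_1^t hq^2\,ds\ \lesssim\ \tau(t)^{-1/5}+\int_1^T h\,(R^Q)^2\,ds.
$$

The variables $s\,R^Q(s)^2$ have a uniformly bounded exponential moment, and $\int_1^Th(s)\,ds/s\lesssim T^{-2/5}\log T$. By Minkowski's inequality, the last integral in the display has $L^k$ norm $O(T^{-2/5}\log T)$. By Jensen's inequality, it has bounded exponential moments of any fixed order once $T$ is large. The exponential martingale and Burkholder–Davis–Gundy inequalities now give the first two bounds in (3.5).

Before time $\vartheta$,

$$
d\varepsilon=d\zeta-\frac1{\lambda\tau}\big[v'dW^Q+(\varepsilon n'v+j)\,dt\big].
$$

Moreover,

$$
\int_1^t\frac{\|q^2\|_k}{\tau}\,ds\lesssim\int_1^t\frac{s^{-1}+\tau^{-4/5}}{\tau}\,ds\lesssim\tau(t)^{-4/5}.
$$

This bounds the drift term in $L^k$. With an extra factor $1/\tau(t)$, it also bounds the quadratic variation of the term containing $v'dW^Q$. Hence

$$
\Big\|\sup_{s\le t}|\varepsilon(s)-\varepsilon(1)-\zeta(s\wedge\vartheta)|\Big\|_k\lesssim\tau(t)^{-4/5},\qquad
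\Big\|\sup_{s\le t}|\varepsilon(s)|\Big\|_k\lesssim\tau(t)^{-1/2}.
$$

On $\{\vartheta<T,\ a\le\tau(\vartheta)\le2a\}$ we have $|\varepsilon(\vartheta)|\ge(2a)^{-2/5}$, so this event has probability $O(a^{-k/10})$. Summing over dyadic $a$, with $k$ arbitrary, completes (3.5). In particular, $Q[\vartheta\le t]\lesssim\tau(t)^{-k}$ for every $k$. We may therefore replace $\zeta(t\wedge\vartheta)$ by $\zeta(t)$, which gives the first two bounds in (3.6). The third follows from $\int_1^t\|\varepsilon\|_k\,ds\lesssim\sqrt t$.

*Step 4. The success probability.* Let $H=\Phi(U/\sqrt\tau)$ and $g=\tau^{-1/2}\varphi(U/\sqrt\tau)$. Since $|\Phi(s)-1_{\{s\ge0\}}|\le e^{-s^2/2}$,

$$
\big|P_b[M(T)\ge0]-E_bH(\vartheta)\big|\le E_be^{-\Psi(\vartheta)}+P_b[U(\vartheta)U(T)\le0].
$$

On the last event, $\Psi(T)\le0$. Also $\Psi(1)\ge0$. By (3.4) and (3.5), each of the two terms is at most

$$
T^{-1/2}E_Q\big[\tau(\vartheta)^{1/2}e^{\sup|\Gamma|}\big]\lesssim T^{-1/2}.
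$$

By Itô's formula, the $P_b$-drift of $H$ before $\vartheta$ is $gJ/\lambda$, where

$$
J=j+\varepsilon n'v+\varepsilon|v|^2/(2\lambda).
$$

Its martingale part is square-integrable. Using (3.4) again,

$$
E_bH(\vartheta)=E_bH(1)+\frac1\lambda E_Q\Big[g(1)\int_1^\vartheta e^{\Gamma}J\,dt\Big].\tag{3.7}
$$

Since $M(1)=z-c(Y(1))$,

$$
E_bH(1)=\Phi\Big(\frac z{\lambda\sqrt T}\Big)+O\Big(\frac{1+|b|^2}{\sqrt T}\Big),\qquad
g(1)=\frac1{\sqrt T}\,\varphi\Big(\frac z{\lambda\sqrt T}\Big)+O(T^{-4/5}).\tag{3.8}
$$

*Step 5. Evaluation of the integral.* Put $w=\hat b-b$. The function $\nabla F$ is Lipschitz and has length at least $\delta$ at $b$ and $\hat b$, and $|\varepsilon|\le h$. So, before time $\vartheta$, (3.2) gives

$$
m-b=\varepsilon n+w+O(|\varepsilon|R).
$$

Therefore $\|J1_{\{t<\vartheta\}}\|_2\lesssim1/t+1/\tau$. By (3.5), $E_Q\int_1^\vartheta e^\Gamma|J|\,dt\lesssim\log T$, and deleting $e^\Gamma$ changes $E_Q\int_1^\vartheta e^\Gamma J\,dt$ by at most a constant times $\int_1^T\tau^{-1/10}(1/t+1/\tau)\,dt\lesssim1$.

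Next, with $y=\varepsilon n+w$, we have

$$
-D(y)+\varepsilon n'\nabla\psi(y)=\psi(\varepsilon n)-D(w)+O(|\varepsilon||w|).\tag{3.9}
$$

If $|\varepsilon|\le|w|$, this follows from the bounds in Step 1. If $|w|\le|\varepsilon|$, the left side equals $\psi(y)-w'\nabla\psi(y)$, which is within $\frac12|w|^2$ of $\psi(\varepsilon n)$, while $D(w)\le\frac12|w|^2$. From (3.3) and (3.9) we get, before time $\vartheta$,

$$
J=\psi(\varepsilon n)-D(w)-(\alpha+\varepsilon n'\gamma)+O\big(|\varepsilon|R+|\varepsilon|R^2+|\varepsilon|^3\big).
$$

The remainder has mean $O((t\tau)^{-1/2}+\tau^{-3/2})$, whose integral is bounded. The three main terms have $L^2$ norm $O(1/t+1/\tau)$. By (3.5), we may integrate them up to $T$ instead of $\vartheta$, at a cost of $O(1)$. We treat them in turn.

By (3.6),

$$
E_Q\psi(\varepsilon n)=E\psi(\xi^\perp/\sqrt\tau)+O\big(\tau^{-1/2}(\tau^{-4/5}+T^{-1/2})\big).
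$$

So the first term contributes $N_T(b)+O(1)$.

The second term vanishes in case (a). In case (b), the equality $F(\hat b)=F(b)$ gives $|w^\perp|\lesssim|w|^2$. Also, $\bar Y(t)-\hat b$ is parallel to $n(\hat b)=n+O(|w|)$. Hence $w=W^\parallel(t)/t+O(R^2)$. The change of measure does not affect $W^\parallel$, and the conditioning at time 1 has a negligible effect. Thus

$$
E_QD(w)=ED(\xi^\parallel/\sqrt t)+O(t^{-3/2}).
$$

With $\chi(t)=E\psi(\xi^\parallel/\sqrt t)$, the expectation on the right equals $\chi-2\frac{d}{dt}(t\chi)$. Since $0\le t\chi\le d/2$, its integral is $L_T(b)+O(1)$.

Finally, $\alpha+\varepsilon n'\gamma$ is the $Q$-drift of $\Xi$. Its integral has mean $E_Q[\Xi(T)-\Xi(1)]=O(1)$.

We have shown that $E_Q\int_1^\vartheta e^\Gamma J\,dt=\Lambda_T(b)+O(1)$. Insert this and (3.8) into (3.7). Since $\Lambda_T=O(\log T)$, Taylor's formula for $\Phi$ finishes the proof. □

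**Theorem 3.1.** *Let Assumption 2.1 hold, let $C(T)$ be an elementary claim, and let the risk premium $b$ be known, with $\lambda=|\nabla F(b)|>0$. For $z=O(\sqrt T)$, the maximal probability of a perfect hedge from capital $e^{-F(b)T+z}$ is*

$$
\Phi\Big(\frac{z+N_T(b)}{\lambda\sqrt T}\Big)+O(T^{-1/2}).
$$

*Consequently, the least capital that gives probability $p\in(0,1)$ has logarithm*

$$
-F(b)T+\lambda\sqrt T\,\Phi^{-1}(p)-N_T(b)+O(1).
$$

**Proof.** Normalize the level $F(b)$ to zero. Proposition 3.1(a) gives the lower bound. Now let $X$ be arbitrary, and let $\tilde X$ be the conjugate steering strategy with $\tilde z=-z-\frac12\log T$. By (2.1), (2.5) and Lemma 2.1, both succeed with probability at most $T^{-1/2}$. By (3.1), $\tilde z+\tilde N_T=-(z+N_T)$. Hence

$$
P_b[X(T)\ge C(T)]\le1-\Phi\Big(-\frac{z+N_T(b)}{\lambda\sqrt T}\Big)+O(T^{-1/2}).
$$

The last assertion follows by monotonicity in the capital. □

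**Example 3.1.** *Basis risk.* Let $d=2$, with $K=0$ on $\{u_2=0\}$ and $K=\infty$ elsewhere. Let $c(b)=\eta'b-\frac12|\eta|^2$ with $\eta_2\ne0$, so that the claim is a nontraded asset. Then $G(b)=\frac12b_1^2$ and

$$
N_T(b)=\frac{(b_1-\eta_1)^2}{(b_1-\eta_1)^2+\eta_2^2}\cdot\frac{\log T}2 .
$$

Strassen's term $\frac12\log T$ is multiplied by the traded fraction of the variance of the log funding ratio.

## 4. The case of partial information

We now let $B$ be random and enlarge the class of claims.

**Assumption 4.1.** The prior $\mu$ has a $C^2$ density $\rho$ which, together with its derivatives of order one and two, decreases faster than every power.

**Assumption 4.2.** The claim $C_T$ is nonnegative and $\mathscr F(T)$-measurable. There are functions $c_1,\dots,c_I$ with Lipschitz gradients, disjoint Borel sets $A_1,\dots,A_I$ and a constant $k_0\ge1$, all independent of $T$, such that

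$$
P\big[k_0^{-1}C_T^*\le C_T\le k_0C_T^*\big]=1-O(1/T),\qquad C_T^*:=\sum_{i=1}^Ie^{Tc_i(\bar Y)}1_{A_i}(\bar Y).
$$

**Remark 4.1.** Under Assumption 4.1, every claim $(a_0e^{-rT}+\sum_ia_iS_i(T))^+$ with real coefficients satisfies Assumption 4.2, with affine $c_i$ and polyhedral $A_i$. Indeed, its terms have the growth rates $-r$ and $\sigma_i'\bar Y-\frac12|\sigma_i|^2$. Differences of these rates have bounded densities. Outside an event of probability $O(1/T)$, one term therefore exceeds twice the sum of the others in absolute value. This covers calls, puts, baskets and spreads.

For a level $f$, put

$$
F_i=G-c_i,\qquad\Sigma_i=\{F_i=f\},\qquad p(f)=1-\sum_i\mu\big(A_i\cap\{F_i<f\}\big).
$$

Let $\mathscr H$ be $(d-1)$-dimensional Hausdorff measure.

**Definition 4.1.** The level $f$ is *regular* if there is $\delta>0$ such that, for every $i$,

(a) $|\nabla F_i|\ge\delta$ on $\{|F_i-f|\le\delta\}$;

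(b) $\int_{\Sigma_i}1_{\{\operatorname{dist}(b,\partial A_i)\le s\}}\,\rho\,d\mathscr H=O(s^{2/3})$ as $s\downarrow0$.

For a regular level, define the *critical measure*

$$
\omega(db)=\sum_i1_{A_i\cap\Sigma_i}(b)\frac{\rho(b)}{|\nabla F_i(b)|}\,\mathscr H(db).
$$

On $A_i\cap\Sigma_i$, the quantities $n$, $N_T$ and $L_T$ are computed from $F_i$. We compare the value functions

$$
V_T(x)=\sup_XP[X(T)\ge C_T],\qquad V_T^\circ(x)=\int\sup_XP_b[X(T)\ge C_T]\,\mu(db),
$$

where the suprema are over wealth processes with capital $x$. The second belongs to an *informed* agent, who is told $B$ at time zero.

Until Theorem 4.1 we fix one index $i$, drop it from the notation, and normalize a regular level to zero. By (a), following the gradient flow of $F$ shows that $\mathscr S$ lies within $O(T^{-3/4})$ of $\Sigma$. If $\Sigma$ is empty, so is $\mathscr S$, and all terms involving them below are absent.

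For $b,b_1\in\Sigma$ we have $|n(b)'(b_1-b)|\lesssim|b_1-b|^2$. Hence $\Sigma$ has positive reach [Federer (1959), Theorem 4.18]. Since $n$ is Lipschitz on $\Sigma$, there is $r_0>0$ such that

$$
(b,s)\mapsto b+s\,n(b),\qquad b\in\Sigma,\ |s|<r_0,\tag{4.1}
$$

parametrizes the $r_0$-neighborhood of $\Sigma$, with $\beta(b+sn(b))=b$ and Jacobian $1+O(|s|)$. In particular, $(1+|b|)^{-d-1}$ is $\mathscr H$-integrable on $\Sigma$, and $\omega$ is finite. Put $\ell=T^{-1/2}\log T$.

The next lemma shows that, inside the shell, the prior acts like a measure carried by $\Sigma$.

**Lemma 4.1.** *Let $\Theta(b,Y)$ be a measurable function of $b\in\Sigma$ and of the path of $Y$ on $[0,T]$. Suppose that $|\Theta|\le1$ and that $\Theta=0$ unless $\bar Y\in\mathscr S$. Then*

$$
E\,\Theta(\beta(B),Y)=\sqrt{\frac{2\pi}T}\int_\Sigma E_b\Theta(b,Y)\,\rho(b)\,\mathscr H(db)+O(T^{-5/4}).
$$

**Proof.** Given $\bar Y$, the path is a Brownian bridge whatever the drift. We may therefore assume that $\Theta=\Theta(b,\bar Y)$. The event $|\bar Y-B|>\ell$ is negligible. So we may also assume that $\Theta(b,y)=0$ for $|y-b|>3\ell$, and restrict $B$ to the neighborhood (4.1).

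Write $y=b+x+v\,n(b)$, with $x$ tangent to $\Sigma$ at $b$. Where $\Theta\ne0$, we have $|v|\lesssim|F(y)|+\ell^2\lesssim T^{-3/4}$. Let $\varphi_k$ denote the $k$-dimensional centered normal density with covariance $1/T$ times the identity. Both sides are integrals of $\Theta$ against $\varphi_{d-1}(x)\,dx\,dv\,\mathscr H(db)$, with the respective weights

$$
\int_{-r_0}^{r_0}\varphi_1(v-s)\,\rho(b+sn(b))\,(1+O(|s|))\,ds\qquad\text{and}\qquad e^{-Tv^2/2}\rho(b).
$$

Each weight equals $\rho(b)+O(T^{-1/2}(1+|b|)^{-d-1})$. Integrating the difference over $x$, $b$ and $|v|\lesssim T^{-3/4}$ proves the lemma. □

**Proposition 4.1.** *Let $z=O(\log T)$. Divide the capital $e^z$ equally between the plug-in strategy and the steering strategy. For the uninformed agent take $\hat b(t)=\beta(\bar Y(t))$ and $\Lambda_T=N_T-L_T$. For the informed agent take $\hat b\equiv\beta(B)$ and $\Lambda_T=N_T$. In both cases the resulting wealth satisfies*

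$$
P[\bar Y\in A,\ X(T)\ge C(T)]\ge\mu(A\cap\{F\ge0\})+\frac1T\int_A(z+\Lambda_T)\,d\omega-O(1/T).
$$

**Proof.** Let $X^1$ be the steering account and put

$$
\Theta=1_{A\cap\mathscr S}(\bar Y)\big(1_{\{X^1(T)\ge C(T)\}}-1_{\{F(\bar Y)\ge0\}}\big).
$$

By Lemma 2.2(i), the probability to be estimated is at least

$$
P[\bar Y\in A,\ F(\bar Y)\ge0]+E\Theta-P[\Omega_0^c].
$$

The last term is negligible. The first is $\mu(A\cap\{F\ge0\})+O(1/T)$, because the density of $\bar Y$ is within $\|\Delta\rho\|_{L^1}/(2T)$ of $\rho$ in $L^1$. By Lemma 4.1, it remains to prove that

$$
\int_\Sigma E_b\Theta\ \rho\,d\mathscr H\ge\frac1{\sqrt{2\pi T}}\int_A(z+\Lambda_T)\,d\omega-O(T^{-1/2}).\tag{4.2}
$$

Points with $|b|>T^{1/10}$ contribute negligibly to both sides. For the other $b\in\Sigma$, we have $\bar Y=b+\xi/\sqrt T$ under $P_b$, and

$$
\sqrt T\,F(\bar Y)/|\nabla F(b)|=n'\xi+O(|\xi|^2/\sqrt T).
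$$

Since $n'\xi$ is standard normal and independent of $\xi^\parallel$, it follows that

$$
P_b[F(\bar Y)\ge0]=\tfrac12+O(T^{-1/2}),\qquad P_b[\bar Y\in\mathscr S]\lesssim T^{-1/4}.\tag{4.3}
$$

By Definition 4.1(b), points within $\ell$ of $\partial A$ therefore contribute $O(T^{-1/4}\ell^{2/3})=o(T^{-1/2})$ to both sides of (4.2).

For all remaining $b$, we have $1_A(\bar Y)=1_A(b)$ outside a negligible event. If $b\notin A$, then $E_b\Theta$ is negligible. If $b\in A$, Lemma 2.2(ii) gives, up to a negligible error,

$$
E_b\Theta\ge P_b[X^1(T)\ge C(T)]-P_b[F(\bar Y)\ge0].
$$

By Proposition 3.1 and (4.3), the right side equals

$$
\frac{z+\Lambda_T(b)}{|\nabla F(b)|\sqrt{2\pi T}}+O\Big(\frac{1+|b|^2}{\sqrt T}\Big).
$$

Integration gives (4.2). □

We can now prove the main result.

**Theorem 4.1.** *Let Assumptions 2.1, 4.1 and 4.2 hold, and let $f$ be regular. Then, for $z=O(\log T)$,*

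$$
V_T(e^{-fT+z})=p(f)+\frac1T\int(z+N_T-L_T)\,d\omega+O(1/T),\tag{4.4}
$$

$$
V_T^\circ(e^{-fT+z})=p(f)+\frac1T\int(z+N_T)\,d\omega+O(1/T).\tag{4.5}
$$

*The value (4.4) is achieved, up to $O(1/T)$, by a strategy built only from $K$, $T$, $f$, $z$, $k_0$ and the $c_i$.*

*Suppose also that $\omega\neq0$, and let $\bar\omega$ be its normalization to a probability. Let $x_T$ and $x_T^\circ$ be the infima of the capitals at which $V_T$ and $V_T^\circ$ reach $p(f)$. Then*

$$
\log x_T=-fT+\int(L_T-N_T)\,d\bar\omega+O(1),\qquad\log\frac{x_T}{x_T^\circ}=\int L_T\,d\bar\omega+O(1).\tag{4.6}
$$

**Proof.** Changing the capital by a bounded factor changes the right sides of (4.4) and (4.5) by $O(1/T)$. We may therefore replace $C_T$ by $C_T^*$. Divide the capital into $I$ equal parts and apply Proposition 4.1 to each piece. This gives the lower bounds and the strategy.

For the upper bounds it suffices, for each piece and after normalizing the level, to show that every strategy satisfies

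$$
P[\bar Y\in A,\ X(T)\ge C(T)]\le\mu(A\cap\{F>0\})+\frac1T\int_A(z+\Lambda_T)\,d\omega+O(1/T).\tag{4.7}
$$

Since $\tilde F=-F$, the conjugate problem is regular, with the same $\Sigma$, $\mathscr S$ and critical measure. Let $\tilde X$ be its strategy from Proposition 4.1, with the same information as $X$ and with capital $e^{\tilde z}$, where

$$
\tilde z=(\tfrac d2-1)\log T-z\quad\text{(uninformed)},\qquad\tilde z=-\tfrac12\log T-z\quad\text{(informed)}.
$$

In both cases (3.1) gives $\tilde z+\tilde\Lambda_T=-(z+\Lambda_T)$. Hence

$$
P[\bar Y\in A,\ \tilde X(T)\ge\tilde C(T)]\ge\mu(A\cap\{F\le0\})-\frac1T\int_A(z+\Lambda_T)\,d\omega-O(1/T).
$$

Let $\Omega_1$ be the event that both agents succeed. The left side above and the left side of (4.7) add up to at most $P[\bar Y\in A]+P[\Omega_1]$. Since $P[\bar Y\in A]=\mu(A)+O(1/T)$, it remains to show that $P[\Omega_1]\lesssim1/T$. On $\Omega_1$ we have $X(T)\tilde X(T)\ge e^{T|\bar Y|^2/2}$.

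In the uninformed case, integrating (2.1) gives

$$
dP/dP_0\le\|\rho\|_\infty(2\pi/T)^{d/2}e^{T|\bar Y|^2/2}\quad\text{on }\mathscr F(T).
$$

Lemma 2.1 then yields $P[\Omega_1]\lesssim T^{-d/2}e^{z+\tilde z}=1/T$.

In the informed case we argue under each $P_b$, with bounds that do not depend on $X$. Lemma 2.2(ii), applied in both markets, shows that $\Omega_1\cap\Omega_0\cap\{\bar Y\notin\mathscr S\}$ is negligible. By (2.1) and Lemma 2.1,

$$
P_b[\Omega_1,\ \bar Y\in\mathscr S]\le T^{-1/2}\exp\big(-\tfrac T2\operatorname{dist}(b,\mathscr S)^2\big).
$$

In the coordinates (4.1), the $\mu$-integral of the exponential is $O(T^{-1/2})$. As $P[\Omega_0^c]$ is negligible, we again get $P[\Omega_1]\lesssim1/T$.

This proves (4.4) and (4.5). Formula (4.6) follows by monotonicity in the capital, since $N_T$ and $L_T$ are $O(\log T)$. □

**Remark 4.2.** If $d=1$, then $L_T=0$. Under the hypotheses of (4.6), ignorance of the return rate then costs only a bounded factor, whatever the friction. This is a long-horizon counterpart of the observation in Spivak and Cvitanić (1999), Example 2.1, that the optimal strategy there uses only the sign of the risk premium.

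**Corollary 4.1.** *Let Assumptions 2.1, 4.1 and 4.2 hold, and put*

$$
\kappa=\int\big(\tfrac12\Delta G-n'\nabla^2G\,n\big)\,d\bar\omega.
$$

(i) *For almost every regular $f$ with $\omega\ne0$, we have $x_T=T^{\kappa+o(1)}e^{-fT}$.*

(ii) *Suppose that $K$ is piecewise linear-quadratic, the $c_i$ are affine and the $A_i$ are polyhedral. Then almost every $f$ is regular. For almost every $f$ with $\omega\neq0$, the capital $x_T$ is within a bounded factor of $T^\kappa e^{-fT}$.*

**Proof.** (i) By Rademacher's theorem and the coarea formula, for almost every $f$ the gradient $\nabla G$ is differentiable $\omega$-almost everywhere. At such points,

$$
N_T/\log T\to\tfrac12n'\nabla^2G\,n,\qquad L_T/\log T\to\tfrac12(\Delta G-n'\nabla^2G\,n).
$$

Apply bounded convergence in (4.6).

(ii) Conjugation preserves the class of convex piecewise linear-quadratic functions [Rockafellar and Wets (1998), Theorem 11.14]. So $F_i$ is convex, with a piecewise affine gradient. If $F_i$ has no minimum, the range of $\nabla F_i$ is closed and omits zero. Otherwise we use the local upper Lipschitz property of polyhedral multifunctions [Robinson (1981)]. It gives $\operatorname{dist}(b,\arg\min F_i)\lesssim|\nabla F_i(b)|$ whenever the right side is small, and then $F_i(b)-\min F_i\lesssim|\nabla F_i(b)|^2$ by convexity. Thus condition (a) holds for all but finitely many $f$.

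The boundaries of the $A_i$ and of the quadratic pieces of $G$ lie in finitely many hyperplanes. Let $e(b)$ be the distance to their union. Since $\int e(b)^{-2/3}\rho\,|\nabla F_i|\,db<\infty$, the coarea formula gives $\int_{\Sigma_i}e(b)^{-2/3}\rho\,d\mathscr H<\infty$ for almost every $f$. This implies condition (b).

Finally, $G$ is quadratic on the ball of radius $e(b)$ about $b$. Hence $N_T(b)$ and $L_T(b)$ differ from their leading terms in (i) by at most

$$
\int_1^\infty E\big[|\xi|^21_{\{|\xi|>e(b)\sqrt t\}}\big]\frac{dt}t\lesssim1+\log^+\frac1{e(b)},
$$

which is $\omega$-integrable for the same $f$. □

In the following examples $C_T=1$, the level $f$ is positive, and $\omega\ne0$.

**Example 4.1.** *Quadratic price impact.* Let $K(u)=\frac a2|u|^2$ with $a\ge0$. Then $G(b)=|b|^2/(2(1+a))$ and

$$
\kappa=\frac{d/2-1}{1+a}.
$$

This can be checked independently, because $X^{1+a}$ is a frictionless wealth process. By (2.6), the plug-in strategy needs capital of order at least $T^{d/(2(1+a))}e^{-fT}$. It therefore loses a factor $T^{1/(1+a)}$.

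**Example 4.2.** *Price pressure and no short sales.* Let $\sigma$ be the identity. For $K(u)=\epsilon\sum_i|u_i|$ we have $G(b)=\frac12\sum_i((|b_i|-\epsilon)^+)^2$. The Hessian is the projection onto the assets held by the growth-optimal portfolio, and $n$ lies in its range. So $2(\kappa+1)$ is the mean number of assets held, under $\bar\omega$.

The same is true when short sales are prohibited, in which case $G(b)=\frac12\sum_i(b_i^+)^2$. Suppose that the $B_i$ are independent, centered and normal with variance $l^2$. Conditioning on the number $k$ of positive coordinates gives

$$
\kappa=\frac{\sum_{k=1}^dk\,w_k}{2\sum_{k=1}^dw_k}-1,\qquad w_k=\binom dk\frac{(f/l^2)^{k/2}}{\Gamma(k/2)},
$$

where $\Gamma$ is the gamma function. For $d\ge2$, the exponent takes every value in $(-\frac12,\frac d2-1)$ as the confidence level varies.

**Example 4.3.** *Different borrowing and lending rates.* Let $d=1$, $\sigma>0$ and $K(u)=(r_1-r)(u/\sigma-1)^+$. Then $G''=0$ on the interval $(\sigma,\sigma+(r_1-r)/\sigma)$, where the growth-optimal agent is fully invested, and $G''=1$ outside its closure. Suppose that $b_+=f/\sigma+\sigma/2$ lies in this interval, and put $b_-=-\sqrt{2f}$. Then $\Sigma=\{b_-,b_+\}$ and

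$$
\kappa=-\frac12\cdot\frac{\rho(b_-)/|b_-|}{\rho(b_-)/|b_-|+\rho(b_+)/\sigma}.
$$
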